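# The Oracle Complexity of Horizon-Free Online Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue, Bao, and Cao (2025) showed that, in any finite structured prediction task, the cumulative target loss can be kept below $F_T+O(1+P_T)$. Here $F_T$ is the convolutional Fenchel–Young loss of a comparator sequence and $P_T$ is its path length. Their analysis assumes exact decoding. We determine what remains of this guarantee when the prediction set is accessed through $k$ linear optimization oracle calls per round. For encoding dimension $d\ge4$, every randomized learner can be forced to incur target loss $\Omega(d^{-3}T^{1-2/(d-1)}e^{-O(k/d)})$, even when $F_T=P_T=0$ and the comparator is known. Conversely, a learner that caches its oracle answers attains $F_T+O(1+P_T+T^{1-2/(d-1)}e^{-k/(3d)})$. Thus the exponent of $T$ is exact, and for large $T$, $\Theta(d\log T)$ calls per round are necessary and sufficient for a horizon-free bound. In high dimensions, the optimal additional loss is $\Theta(T/k)$.

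## 1 Introduction

In structured prediction, the possible outputs are rankings, matchings, trees, or other objects too numerous to list. General-purpose learners therefore handle them through an inference routine, which takes a cost vector and returns a cheapest output. We call this routine a *linear optimization oracle*.

In the online version of the problem, a learner makes $T$ predictions, and its target loss is compared with the surrogate loss of linear estimators. Van der Hoeven (2020) showed for classification that the difference can be bounded independently of $T$. Sakaue et al. (2024) extended this to structured tasks in which labels and predictions form the same well-separated set.

Sakaue, Bao, and Cao (2025) removed that restriction and allowed the comparator to move. With the convolutional Fenchel–Young loss $L$ of Cao et al. (2025), they proved

$$
\sum_{t=1}^T\mathbb E[\ell(\hat y_t,y_t)]\le F_T+O(1+P_T),\qquad F_T=\sum_{t=1}^TL(U_tx_t,y_t),\quad P_T=\sum_{t=2}^T\|U_t-U_{t-1}\|_{\rm F}.\tag{1}
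$$

The hidden constant depends neither on $T$ nor on the number $N$ of predictions.

Their proof uses an exact solution of a decoding problem in each round. For implementation, they suggest Frank–Wolfe-type methods, with a typical cost of $\widetilde O(d^2)$ oracle calls per round in encoding dimension $d$ (their Section 3.4 and Appendix B.3). One might hope to do much better. The structured perceptron uses one call per round, and a learner can reuse all its earlier answers because the prediction set never changes. How few oracle calls suffice for a bound of the form (1)?

### 1.1 Our Contribution

We answer this question up to a constant factor. In this overview, the regularization strength and the diameter of the estimator domain are constants.

Our main result is a lower bound. For $d\ge4$, every learner making $k$ calls per round has an instance with $F_T=P_T=0$ on which

$$
\mathbb E\Big[\sum_{t=1}^T\ell(\hat y_t,y_t)\Big]=\Omega\big(d^{-3}\,T^{1-\frac2{d-1}}\,2^{-\frac{32k}{d-1}}\big).\tag{2}
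$$

With a constant budget, this is of order $T^{1/3}$ for $d=4$ and $\sqrt T$ for $d=5$, and the exponent tends to one as $d$ grows. Since $F_T=P_T=0$, accepting a worse dependence on these two quantities does not help.

The obstruction lies in inference, so it persists when the learner knows the comparator. We place $T$ independent search problems on one convex surface and let each input select a fresh one. A query can address all of them at once, but it exposes at most two hidden bits in expectation.

Our results are the following.

- We prove (2) for all randomized learners with unlimited memory and computation (Section 5).
- We give an upper bound for arbitrary data and moving comparators, with the same exponent of $T$ and exponential decay in $k/d$ (Section 3). Together, the bounds show that (1) costs $\Theta(d\log\min\{T,N\})$ calls per round.
- We obtain the tight rate $T/k$ in high dimensions. We also show that one call suffices in the well-separated setting under sufficient regularization (Sections 4 and 5).

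### 1.2 Related Work

**Surrogate regret.** The full-information lower bounds of Van der Hoeven et al. (2021), Sakaue et al. (2024), and Sakaue, Bao, and Cao (2025) concern learners with unrestricted access to the prediction set. We know of no earlier lower bound relating surrogate regret to inference calls.

**Oracle-based online learning.** Online Frank–Wolfe has regret $O(T^{3/4})$ with one call per round (Hazan and Kale, 2012). Sinha (2026), Aggarwal (2026), and Weibel et al. (2026) show that this dimension-free rate is optimal. Those problems have no inputs, and in fixed dimension one call per round gives $O(\sqrt T)$ regret for linear losses (Kalai and Vempala, 2005). Our lower bound holds in fixed dimension and exceeds $\sqrt T$ for $d\ge6$. Hazan and Koren (2016) and Attias et al. (2026) study a different oracle, which searches over hypotheses.

**Oracle complexity of optimization.** The $\Theta(d\log(1/\varepsilon))$ complexity of one convex problem is due to Nemirovski and Yudin (1983). Braun, Guzmán, and Pokutta (2017) proved the randomized lower bound through string guessing, and our gadget adapts their nested intervals and two-bits-per-query argument. Jaggi (2013) and Pokutta (2026) give $\Omega(1/k)$ lower bounds for a single problem with a linear optimization oracle. We need in addition that many problems stay hard when they share one oracle, and that one linear estimator has zero surrogate loss on all of them.

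**Caching and polytope approximation.** Caching inference results is standard in structured learning (Joachims et al., 2009). Our analysis of the cache uses the packing idea behind Dudley's (1974) approximation theorem, which is the source of the exponent $2/(d-1)$. Kamenev (1992) studies related adaptive approximation schemes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ for the unit ball of $\mathbb R^d$. The convex conjugate of $\Omega$ is $\Omega^*$. For a nonempty finite set $S$, let $m_S(\mu)=\min_{v\in S}\langle\mu,v\rangle$.

### 2.1 Problem Setting

**Structured prediction.** We identify labels and predictions with their encodings, which form finite sets $\mathcal Y,\mathcal A\subseteq\mathbb B$. Let $N=|\mathcal A|$. The target loss is

$$\ell(v,y)=\langle y,v\rangle-m_{\mathcal A}(y).$$

Up to the normalization of the encodings, this is the general setting of Sakaue, Bao, and Cao (2025, Definition 2.1 and Assumption 2.2).

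**Online learning protocol.** In round $t$, the learner sees $x_t$ with $\|x_t\|\le1$, chooses $\hat y_t\in\mathcal A$, and then sees $y_t\in\mathcal Y$. Comparators lie in a closed convex set $\mathcal W$ of matrices with Frobenius diameter at most $D$.

**Oracle access.** The learner knows $\mathcal Y$, $\mathcal W$, the regularizer below, and one element of $\mathcal A$. It accesses the rest of $\mathcal A$ through an oracle

$$\mathcal O(q)\in\arg\min_{v\in\mathcal A}\langle q,v\rangle,\qquad q\in\mathbb R^d.$$

A *$k$-call learner* makes at most $k\ge1$ queries per round. Its randomness, memory, and other computation are unrestricted. Its predictions need not have been returned by the oracle.

### 2.2 Convolutional Fenchel–Young Loss

Let $\mathcal C=\operatorname{conv}\mathcal Y$, and let $\Omega$ be closed and $\lambda$-strongly convex with domain $\mathcal C$. For nonempty $S\subseteq\mathcal A$, define

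$$f_S^\theta(\mu)=\langle\theta,\mu\rangle-\Omega(\mu)+m_S(\mu).$$

In this notation, the convolutional Fenchel–Young loss is

$$L(\theta,y)=\max_{\mu\in\mathcal C}f^\theta_{\mathcal A}(\mu)-f^\theta_{\mathcal A}(y).$$

The minimax theorem gives

$$\max_{\mu\in\mathcal C}f_S^\theta(\mu)=\min_{\bar v\in\operatorname{conv}S}\Omega^*(\theta+\bar v).\tag{3}$$

Exact decoding samples a prediction whose mean solves the right-hand side for $S=\mathcal A$.

### 2.3 Dynamic Regret of OGD

We use the following bound of Zinkevich (2003), in the form given by Sakaue, Bao, and Cao (2025, Proposition 2.4).

**Proposition 2.1.** *Run projected online gradient descent (OGD) on $\mathcal W$ with step size $\eta>0$, convex losses $\Lambda_t$, and subgradients $G_t$. For all $U_1,\dots,U_T\in\mathcal W$,*

$$\sum_{t=1}^T\big(\Lambda_t(W_t)-\Lambda_t(U_t)\big)\le\frac D\eta\Big(\frac D2+P_T\Big)+\frac\eta2\sum_{t=1}^T\|G_t\|_{\rm F}^2.$$

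## 3 Upper Bound via Cached Decoding

### 3.1 Decoding with a Cache

The learner maintains $W_t\in\mathcal W$ and sets $\theta_t=W_tx_t$. A decoder produces a distribution on $\mathcal A$, with mean $\bar v_t$, and a point $\hat\mu_t\in\mathcal C$. The learner samples $\hat y_t$ from this distribution. It then takes an OGD step with gradient $(\hat\mu_t-y_t)x_t^\top$ and step size $\lambda/2$. Define the *decoding gap*

$$\varepsilon_t=\Omega^*(\theta_t+\bar v_t)-f_{\mathcal A}^{\theta_t}(\hat\mu_t).$$

Our decoder runs the center-of-gravity method (see Nemirovski and Yudin, 1983) on a region determined by a cache. The cache $S$ contains the initial element and all answers from earlier rounds. We omit the superscript $\theta_t$. Note that a query at $\mu\in\mathcal C$ reveals $f_{\mathcal A}(\mu)$.

1. Let $\mu^0$ maximize $f_S$, query $v^0=\mathcal O(\mu^0)$, and set $K_0=\{\mu\in\mathcal C:f_S(\mu)\ge f_{\mathcal A}(\mu^0)\}$.
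2. For $i=1,\dots,k-2$, let $\mu^i$ be the centroid of $K_{i-1}$ and query $v^i=\mathcal O(\mu^i)$. Let $g^i$ be a supergradient at $\mu^i$ of $f_{\{v^i\}}$ restricted to $K_0$. If $g^i=0$, leave the loop. Otherwise set $K_i=\{\mu\in K_{i-1}:\langle g^i,\mu-\mu^i\rangle\ge0\}$.
3. Let $S'$ consist of $S$ and the answers $v^i$. Let $\hat\mu_t$ maximize $f_{\mathcal A}$ among the points $\mu^i$, $i\ge0$. Output $\hat\mu_t$ and a distribution on $S'$ whose mean solves (3) for $S'$.
4. If $k\ge3$, query a maximizer $q_t$ of $m_S-m_{S'}$ over $\mathcal C$. If $k\le2$, set $q_t=\mu^0$ without a new query.

Centroids, volumes, and supergradients are taken within the affine hull of $K_0$. Each centroid lies in the relative interior of $K_0$, so the supergradients exist.

### 3.2 Key Lemmas

The proofs of the next three lemmas are in Appendix A. The first is an inexact version of Theorem 4.5 of Sakaue, Bao, and Cao (2025). Expectations in upper bounds are over the current prediction.

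**Lemma 3.1.** *For any decoder and any comparators in $\mathcal W$,*

$$\sum_{t=1}^T\mathbb E[\ell(\hat y_t,y_t)]\le F_T+\frac{2D}\lambda\Big(\frac D2+P_T\Big)+2\sum_{t=1}^T\varepsilon_t.$$

Let $\Delta_t=m_S(q_t)-m_{\mathcal A}(q_t)\in[0,2]$ be the error of the round-$t$ cache in direction $q_t$. Step 4 ensures that this single number controls the gap.

**Lemma 3.2.** *For $d\ge2$, the cached decoder satisfies $\varepsilon_t\le3e^{-k/(3d)}\Delta_t$.*

**Lemma 3.3.** *For $d\ge2$, at most $N$ of the numbers $\Delta_t$ are positive, and the $j$th largest is at most $196\,j^{-2/(d-1)}$.*

### 3.3 Main Result

**Theorem 3.4.** *Let $d\ge2$ and $H=\min\{T,N\}$. The learner above is a $k$-call learner. For every data sequence and all comparators in $\mathcal W$, it satisfies*

$$\sum_{t=1}^T\mathbb E[\ell(\hat y_t,y_t)]\le F_T+\frac{2D}\lambda\Big(\frac D2+P_T\Big)+1200\,e^{-k/(3d)}\sum_{j=1}^Hj^{-2/(d-1)}.$$

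*Proof.* The decoder makes one query if $k\le2$, and at most $1+(k-2)+1$ queries otherwise. Sum Lemma 3.2 over the rounds, bound $\sum_t\Delta_t$ by Lemma 3.3, and substitute into Lemma 3.1. ∎

The last sum is at most $2$ for $d=2$, at most $1+\ln H$ for $d=3$, and at most $3H^{1-2/(d-1)}$ for $d\ge4$. In every dimension $d\ge2$, a budget $k\ge3d\ln H$ recovers (1).

## 4 Other Settings

### 4.1 High Dimensions

When $k\ll d$, Frank–Wolfe decoding gives a useful bound that does not involve $d$.

**Proposition 4.1.** *For $k\ge3$, there is a $k$-call learner whose expected target loss is at most $F_T+\frac{2D}\lambda(\frac D2+P_T)+\frac{54T}{\lambda k}$.*

*Proof.* Run Frank–Wolfe on $\bar v\mapsto\Omega^*(\theta_t+\bar v)$ over $\operatorname{conv}\mathcal A$. The objective is $1/\lambda$-smooth and the diameter is at most $2$, so the curvature constant satisfies $C_f\le4/\lambda$. By Jaggi (2013, Theorem 2), for $K\ge2$ one of the iterates $1,\dots,K$ has Frank–Wolfe gap at most $27C_f/(4(K+2))$. With $K=k-1$, we can identify such an iterate $\bar v_t$ using $k$ calls.

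Set $\hat\mu_t=\nabla\Omega^*(\theta_t+\bar v_t)$. Then $\varepsilon_t=\langle\hat\mu_t,\bar v_t\rangle-m_{\mathcal A}(\hat\mu_t)$ is exactly the Frank–Wolfe gap, so $\varepsilon_t\le27/(\lambda k)$. Apply Lemma 3.1. ∎

### 4.2 Separated Labels

For contrast, consider the setting of Section 3 of Sakaue, Bao, and Cao (2025). Predictions are labels, and the oracle optimizes over $\mathcal Y$. For a norm $\|\cdot\|_\circ\ge\|\cdot\|$, distinct labels are at distance at least $\nu$, and $\ell(y',y)\le\gamma\|y'-y\|_\circ$. In this subsection only, $F_T$ refers to the ordinary Fenchel–Young loss $\Omega^*(\theta)+\Omega(y)-\langle\theta,y\rangle$. A projected structured perceptron (Collins, 2002) then suffices.

**Proposition 4.2.** *Suppose $\Omega$ is $\lambda$-strongly convex with respect to $\|\cdot\|_\circ$ and agrees on $\mathcal Y$ with an affine function. If $\eta=\lambda-8\gamma/\nu>0$, one call per round achieves target loss at most $F_T+\frac D\eta(\frac D2+P_T)$.*

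The affine condition holds for entropic and squared Euclidean regularizers on $0/1$ encodings.

*Proof.* Use one call to predict $\hat y_t\in\arg\max_{y\in\mathcal Y}\{\langle W_tx_t,y\rangle-\Omega(y)\}$. Put $\mu_t=(\hat y_t+y_t)/2$ and $r_t=\|\hat y_t-y_t\|_\circ$. The affine function

$$\Lambda_t(W)=\langle Wx_t,\mu_t-y_t\rangle-\Omega(\mu_t)+\Omega(y_t)$$

is at most the surrogate loss, and its gradient satisfies $\|G_t\|_{\rm F}\le r_t/2$. Strong convexity and the choice of $\hat y_t$ give $\Lambda_t(W_t)\ge\lambda r_t^2/8$. Since $\ell(\hat y_t,y_t)\le\gamma r_t^2/\nu$, we obtain $\ell(\hat y_t,y_t)+\frac\eta2\|G_t\|_{\rm F}^2\le\Lambda_t(W_t)$. Run OGD on $\Lambda_t$ and apply Proposition 2.1. ∎

## 5 Lower Bound

Throughout this section, $\mathcal W$ is the unit Frobenius ball and $\Omega=\frac\lambda2\|\cdot\|^2$ on $\mathcal C$. We call an instance *realizable* if some fixed $U\in\mathcal W$ has $L(Ux_t,y_t)=0$ for all $t$. On such instances, exact decoding gives expected target loss at most $2/\lambda$ (Sakaue, Bao, and Cao, 2025, Theorem 4.5).

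### 5.1 Key Lemmas

We first record a criterion for zero surrogate loss. The lemmas of this subsection are proved in Appendix B.

**Lemma 5.1.** *If $v\in\mathcal A$ satisfies $\ell(v,y)=0$ and $\theta+v-\lambda y$ is orthogonal to $\mathcal C-\mathcal C$, then $L(\theta,y)=0$.*

**The gadget.** Fix integers $n,J\ge1$, and let $\delta=16^{-J}$ and $0<\kappa\le\delta/(2n)$. For a word $w\in\{\pm1\}^j$, put $c(w)=\sum_{l=1}^jw_l4^{-l}$. Then $|c(w)|<1/3$, and $c$ is injective on words of a given length.

A *secret* is a tuple $z=(z_1,\dots,z_n)$ of words of length $J$. Write $c(z)=(c(z_i))_{i\in[n]}$. The gadget $\mathcal G(z)\subset\mathbb R^n\times\mathbb R$ consists of the following points.

- The *guards* $(\pm e_i,\frac12)$, for $i\in[n]$.
- The *tree points* $g_{i,w}=\big(-b4^{-j}e_i,\ -4^{-j}(\frac12 4^{-j}+b\,c(w'))\big)$. There is one for each $i\in[n]$ and each nonempty prefix $w=(w',b)$ of $z_i$, where $j$ is the length of $w$ and $b$ is its last sign.
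- The *goal* $g^*(z)=(-\kappa c(z),0)$.

The *score* of a point $(u,h)$ at $p\in\mathbb R^n$ is $\langle p,u\rangle-h$. In particular, $g_{i,w}$ scores

$$4^{-j}\Big(\tfrac12 4^{-j}-b\big(p_i-c(w')\big)\Big).\tag{4}$$

**Lemma 5.2.** *Every gadget point $(u,h)$ satisfies $\|u\|_1\le1$ and $-\frac18\le h\le\frac12$. At $p=c(z)$, the goal scores at least $-\delta/18$, and every other point of $\mathcal G(z)$ scores at most $-\delta/6$.*

The next lemma shows that gadgets stay hard however they are placed in a common prediction set.

**Lemma 5.3 (Direct sum).** *Let $E_1,\dots,E_T:\mathbb R^{n+1}\to\mathbb R^d$ be injective affine maps. Draw independent uniform secrets $z^1,\dots,z^T$, and set*

$$\mathcal A=\bigcup_{t=1}^TE_t(\mathcal G(z^t)),\qquad v_t^*=E_t(g^*(z^t)).$$

*There is a fixed tie-breaking order for the oracle such that the following holds. If a learner is told $z^t$ after predicting in round $t$ and makes at most $nJT/4$ calls in total, then $\mathbb E\,|\{t:\hat y_t\ne v_t^*\}|\ge T/4$.*

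The initial element given to the learner is the image of a guard, which does not depend on the secrets.

### 5.2 Main Result

**Theorem 5.4.** *Let $d\ge4$, $k,T\ge1$, and $\lambda>0$. For every $k$-call learner, there is a realizable instance, fixed in advance, with $N\le(3d+4k)T$ and*

$$\mathbb E\Big[\sum_{t=1}^T\ell(\hat y_t,y_t)\Big]\ge\frac{\min\{1,1/\lambda\}}{2^{23}d^3}\;T^{1-\frac2{d-1}}\;2^{-\frac{32k}{d-1}}.$$

*This remains true if the learner knows the comparator and all inputs beforehand, and may distribute its $kT$ calls arbitrarily over time.*

*Proof.* Set

$$n=d-1,\quad J=\lceil4k/n\rceil,\quad M=\lceil T^{1/n}\rceil,\quad R=4M\sqrt n,$$

$$\alpha=\frac1{2\sqrt n},\quad\kappa=\min\{1,\lambda\}\frac\delta{2n},\quad\sigma=\frac{\kappa\alpha}\lambda.$$

**Construction.** Choose distinct $a_1,\dots,a_T\in\{0,4,\dots,4(M-1)\}^n$. We attach gadget $t$ to a paraboloid at $a_t$. Define

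$$E_t(u,h)=\alpha\Big(\frac{a_t+u}R,\ \frac{\frac12\|a_t\|^2+\langle a_t,u\rangle+h}{R^2}\Big),\qquad y(t,z)=\sigma\Big(-\frac{a_t+c(z)}R,\ 1\Big).$$

Draw $\mathcal A$ as in Lemma 5.3. Let $\mathcal Y$ consist of all $y(t,z)$, and use

$$x_t=a_t/R,\qquad y_t=y(t,z^t),\qquad Ux=\big(-(1+\kappa)\alpha x,\ 0\big).$$

The label set, regularizer, inputs, and comparator do not depend on the secrets.

For every gadget point, the vectors $a_t$, $a_t+u$, and $a_t+c(z)$ have norm at most $R$. The second numerator in $E_t$ has absolute value at most $R^2/2+4M+\frac12\le R^2$. Since $\alpha,\sigma\le\frac12$, we have $\mathcal A,\mathcal Y\subseteq\mathbb B$ and $\|x_t\|\le1$. Also, $\|U\|_{\rm F}=(1+\kappa)/2\le1$. Each gadget has $2n+nJ+1\le3d+4k$ points.

**Only the goal has small loss.** Fix $t$ and write $c=c(z^t)$. For $s\in[T]$, put $\xi=a_t-a_s$. Expanding the inner product gives

$$-\frac{R^2}{\sigma\alpha}\langle y_t,E_s(u,h)\rangle=\frac{\|a_t+c\|^2-\|c\|^2}2+\Psi,$$

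where

$$\Psi=-\tfrac12\|\xi\|^2-\langle\xi,c\rangle+\langle\xi,u\rangle+\langle c,u\rangle-h.$$

Only $\Psi$ depends on the prediction. For $s=t$, it is the score of $(u,h)$ at $c$. For $s\ne t$, every nonzero coordinate of $\xi$ has magnitude at least $4$. Hence

$$\Psi\le-2\|\xi\|_1+\tfrac13\|\xi\|_1+\|\xi\|_1+\tfrac13+\tfrac18<-2.$$

By Lemma 5.2, $\ell(v_t^*,y_t)=0$, and every other $v\in\mathcal A$ satisfies

$$\ell(v,y_t)\ge\frac{\sigma\alpha}{R^2}\cdot\frac\delta9=\frac{\min\{1,1/\lambda\}\,\delta^2}{1152\,M^2n^3}.\tag{5}$$

**Realizability.** The first $n$ coordinates of $Ux_t+v_t^*-\lambda y_t$ are

$$\frac\alpha R\big(-(1+\kappa)a_t+(a_t-\kappa c)+\kappa(a_t+c)\big)=0.$$

All labels have the same last coordinate, so Lemma 5.1 gives $L(Ux_t,y_t)=0$.

**Counting errors.** The label $y_t$ is determined by $z^t$, and $kT\le nJT/4$. By Lemma 5.3, the expected total loss is at least $T/4$ times the right-hand side of (5). Substituting $M\le2T^{1/n}$ and $\delta^2\ge2^{-8-32k/n}$ gives the claimed bound on average over the secrets. Some fixed choice of secrets therefore attains it. ∎

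### 5.3 Consequences

**Corollary 5.5.** *There is a universal constant $C$ with the following property. Let $\lambda=1$, $d\ge4$, $B\ge1$, and $H=\min\{T,N\}\ge(dB)^C$. Suppose a $k$-call learner has expected target loss at most $B$ on every realizable instance with $T$ rounds and at most $N$ predictions. Then $k\ge\frac{d-1}{384}\log_2H$.*

*Proof.* We may assume $k\le d\log_2H$. Put $T'=\lfloor\sqrt H\rfloor$. For large $C$, we have $(3d+4k)T'\le N$. Apply Theorem 5.4 to the first $T'$ rounds, and repeat the last example afterwards. Again for large $C$,

$$B\ge2^{-23}d^{-3}(T')^{1/3}2^{-32k/(d-1)}\ge B\,H^{1/12}\,2^{-32k/(d-1)}.$$

Taking logarithms finishes the proof. ∎

Together with Theorem 3.4, this identifies the required budget as $\Theta(d\log\min\{T,N\})$. In particular, for prediction sets of size $2^{\Theta(d)}$ and unrestricted horizons, an additive term polynomial in $d$ requires $\Theta(d^2)$ calls per round.

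The bounds also give the non-stationary minimax rate. Fix $d\ge4$, $k$, and $\lambda=1$, and restrict comparators to $P_T\le P\le T$. The minimax expected excess of the target loss over $F_T$ is then

$$\Theta\big(P+T^{1-2/(d-1)}\big).$$

Only the $\Omega(P)$ term remains to be checked, and the random-label argument of Sakaue, Bao, and Cao (2025, Theorem 5.1) applies. Take $\mathcal A=\mathcal Y=\{\pm e_1/4\}$ and $x_t=1$. Draw uniform labels for $\lfloor P\rfloor$ rounds and then keep the label constant. Each random label costs $1/16$ in expectation. By Lemma 5.1, the comparators $U_t=2y_t$ have $F_T=0$, and their path length is at most $P$.

Finally, a different placement of the gadgets shows that the last term of Proposition 4.1 is tight. The proof is in Appendix C.

**Theorem 5.6.** *Let $\lambda\ge1$, $k\ge\ln T$, and $d\ge16k+1$. Every $k$-call learner has a realizable instance on which its expected target loss is at least $2^{-20}T/(\lambda k)$.*

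## 6 Conclusion

For general prediction sets given by an oracle, the bound $F_T+O(1+P_T)$ requires $\Theta(d\log\min\{T,N\})$ calls per round. With any fixed budget and fixed $d\ge4$, the optimal additional loss is of order $T^{1-2/(d-1)}$.

Several questions remain. Our two main bounds differ by a factor of order $d^3$ and in the constant multiplying $k/d$. We do not know whether the logarithm for $d=3$ is necessary. Theorem 3.4 counts only oracle calls and does not charge for computing centroids. Finally, the lower bounds use the quadratic regularizer and concern black-box learners, so they leave room for faster methods on particular known polytopes.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

Fix a round and omit its index. The function $\psi(\mu)=\langle\theta+\bar v,\mu\rangle-\Omega(\mu)$ is $\lambda$-strongly concave, and its maximum is $f_{\mathcal A}(\hat\mu)+\varepsilon$. Evaluating it at the midpoint of $y$ and $\hat\mu$ gives

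$$2f_{\mathcal A}(\hat\mu)+2\varepsilon\ge\psi(y)+\psi(\hat\mu)+\tfrac\lambda4\|\hat\mu-y\|^2.$$

We have $\psi(\hat\mu)\ge f_{\mathcal A}(\hat\mu)$ and $\psi(y)=f_{\mathcal A}(y)+\mathbb E[\ell(\hat y,y)]$. Therefore

$$\mathbb E[\ell(\hat y,y)]+\tfrac\lambda4\|\hat\mu-y\|^2\le f_{\mathcal A}(\hat\mu)-f_{\mathcal A}(y)+2\varepsilon.\tag{6}$$

Define $\Lambda_t(W)=f^{Wx_t}_{\mathcal A}(\hat\mu_t)-f^{Wx_t}_{\mathcal A}(y_t)$. This function is affine, has gradient $(\hat\mu_t-y_t)x_t^\top$, and is at most $L(Wx_t,y_t)$. Proposition 2.1 with $\eta=\lambda/2$ yields

$$\sum_t\Lambda_t(W_t)\le F_T+\frac{2D}\lambda\Big(\frac D2+P_T\Big)+\frac\lambda4\sum_t\|\hat\mu_t-y_t\|^2.$$

Summing (6) and cancelling the squared norms proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Let $\mu^*$ maximize $f_{S'}$. By (3), $\varepsilon_t=f_{S'}(\mu^*)-f_{\mathcal A}(\hat\mu_t)$. If $k\le2$, this is at most $f_S(\mu^0)-f_{\mathcal A}(\mu^0)=\Delta_t$, which suffices because $3e^{-1/3}>1$.

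Suppose $k\ge3$. The choice of $q_t$ and the inequality $m_{\mathcal A}\le m_{S'}$ give

$$f_S-\Delta_t\le f_{S'}\le f_S\quad\text{on }\mathcal C.$$

Since $f_{S'}(\mu^0)=f_{\mathcal A}(\mu^0)$, it follows that $\mu^*\in K_0$ and

$$f_{S'}(\mu^*)\le f_S(\mu^0)\le f_{\mathcal A}(\mu^0)+\Delta_t,\qquad f_{S'}\ge f_{\mathcal A}(\mu^0)-\Delta_t\ \text{ on }K_0.\tag{7}$$

If $\mu\in K_0$ and $\langle g^i,\mu-\mu^i\rangle\le0$ for some $i$, then

$$f_{S'}(\mu)\le f_{\{v^i\}}(\mu)\le f_{\{v^i\}}(\mu^i)=f_{\mathcal A}(\mu^i)\le f_{\mathcal A}(\hat\mu_t).\tag{8}$$

In particular, $\varepsilon_t=0$ if some $g^i=0$. This covers the case in which $K_0$ is a single point.

Otherwise, all $k-2$ cuts are made. A cut through the centroid retains at most a fraction $1-1/e\le e^{-1/3}$ of the volume (Grünbaum, 1960). Take any $\beta\in(e^{-(k-2)/(3d)},1]$. The set $(1-\beta)\mu^*+\beta K_0\subseteq K_0$ has volume at least $\beta^d\operatorname{vol}K_0>\operatorname{vol}K_{k-2}$. It therefore contains a point $\mu$ satisfying (8).

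By concavity and (7), this point has $f_{S'}(\mu)\ge f_{S'}(\mu^*)-2\beta\Delta_t$. Thus $\varepsilon_t\le2\beta\Delta_t$. Let $\beta$ decrease to its lower limit and use $2e^{2/(3d)}<3$. ∎

### A.3 Proof of Lemma 3.3

Let $o_t$ be the answer to $q_t$. If $\Delta_t>0$, then $o_t$ was not in the cache at the start of round $t$. This happens at most $N$ times.

Fix $0<\tau\le2$ and consider the rounds with $\Delta_t\ge\tau$. For these rounds, put $\bar q_t=q_t/\|q_t\|$ and $b_t=o_t-\bar q_t$. If $s<t$ are two of them, then $o_s$ is in the round-$t$ cache. Since $\|q_t\|\le1$,

$$\langle\bar q_t,o_s-o_t\rangle\ge\tau,\qquad\langle\bar q_s,o_t-o_s\rangle\ge0.$$

It follows that

$$\|b_s-b_t\|^2\ge4\langle\bar q_t-\bar q_s,o_s-o_t\rangle\ge4\tau.$$

The point $b_t$ minimizes $\langle\bar q_t,\cdot\rangle$ over $\operatorname{conv}\mathcal A+\mathbb B\subseteq2\mathbb B$. Move from $b_t$ in direction $-\bar q_t$ to a point $b_t'$ of norm $2$. The projection of $b_t'$ onto $\operatorname{conv}\mathcal A+\mathbb B$ is $b_t$. Projections are nonexpansive, so the unit vectors $b_t'/2$ are $r$-separated, where $r=\sqrt\tau$.

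The open balls of radius $r/2$ around these vectors are disjoint and lie in the shell with radii $1\pm r/2$. Their number is at most

$$\frac{(1+r/2)^d-(1-r/2)^d}{(r/2)^d}\le2d\Big(\frac{2+r}r\Big)^{d-1}\le\Big(\frac{14}r\Big)^{d-1},$$

where we used $2d\le4^{d-1}$ and $r\le\sqrt2$. Taking $\tau$ to be the $j$th largest positive $\Delta_t$ proves the claim. ∎

## B Missing Proofs in Section 5.1

### B.1 Proof of Lemma 5.1

On $\mathcal C$, we have $f_{\mathcal A}^\theta(\mu)\le\langle\theta+v,\mu\rangle-\frac\lambda2\|\mu\|^2$, with equality at $\mu=y$. The orthogonality condition shows that $y$ maximizes the right-hand side over $\mathcal C$. Hence $y$ maximizes $f_{\mathcal A}^\theta$. ∎

### B.2 Proof of Lemma 5.2

A tree point has $\|u\|_1\le\frac14$ and $|h|\le\frac14(\frac18+\frac13)<\frac18$. A goal has $\|u\|_1\le\kappa n/3\le\delta/6$ and $h=0$. Together with the definition of the guards, this proves the first claim.

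At $p=c(z)$, the goal scores $-\kappa\|c(z)\|^2\ge-\delta/18$. A guard scores at most $\frac13-\frac12=-\frac16$. For a prefix $(w',b)$ of $z_i$ of length $j$,

$$b\big(c(z_i)-c(w')\big)\ge4^{-j}-\sum_{l>j}4^{-l}\ge\tfrac23 4^{-j}.$$

By (4), the corresponding tree point scores at most $-16^{-j}/6\le-\delta/6$. ∎

### B.3 Proof of Lemma 5.3

Suppose prefixes $\omega_1,\dots,\omega_n$ of the words of a secret have been exposed. Call a point *possible* if it belongs to $\mathcal G(z)$ for some completion $z$, and *certain* if it does so for every completion. If $\omega_i$ is incomplete, call the two points $g_{i,(\omega_i,\pm1)}$ its *children*.

**Lemma B.1.** *Let $(p,p_0)\ne0$. Every maximizer of $\langle p,u\rangle-p_0h$ over the possible points is either certain or a child.*

*Proof.* If $p_0\le0$, the best guard has value $\|p\|_\infty+|p_0|/2$. Every non-guard has value at most $\|p\|_\infty/4+|p_0|/8$, which is strictly smaller. Guards are certain, so we may rescale and assume $p_0=1$. A possible point that is neither certain nor a child is a deeper tree point or the goal of an incomplete secret. We exclude both.

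Let $\omega_i$ have length $j-1<J$, and put $r=|p_i-c(\omega_i)|$. By (4), its better child scores

$$4^{-j}\big(r+\tfrac12 4^{-j}\big)\ge\delta/2.\tag{9}$$

An extension $(w',b)$ of $\omega_i$ of length $l>j$ has $|c(w')-c(\omega_i)|\le\frac43 4^{-j}$. Its tree point therefore scores at most

$$4^{-l}\big(\tfrac12 4^{-l}+r+\tfrac43 4^{-j}\big)\le4^{-j}\big(\tfrac r4+\tfrac{35}{96}4^{-j}\big),$$

which is strictly less than the score of the better child.

Now suppose the secret is incomplete. Any goal scores at most $\delta\|p\|_\infty/6$. If $\|p\|_\infty\le1$, a child scores strictly more by (9). Otherwise the best guard scores $\|p\|_\infty-\frac12>\|p\|_\infty/2$, which is again strictly more. ∎

*Proof of Lemma 5.3.* A *candidate* is a pair $(t,g)$ with $g\in\bigcup_z\mathcal G(z)$. It is *present* if $g\in\mathcal G(z^t)$. Fix a total order on the candidates with all guards first. A query $q$ ranks candidates by increasing $\langle q,E_t(g)\rangle$, with ties broken by this order. The oracle returns $E_t(g)$ for the best present candidate.

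Condition on the learner's randomness. We simulate the interaction while exposing bits only as needed. After prediction $t$, expose all of $z^t$. To answer a query, repeat the following step.

> Take the best possible candidate. If it is certain, return its image. Otherwise it is a child; expose the one bit that decides whether it is present.

To justify the second case, note that within one gadget the query maximizes a linear function $\langle p,u\rangle-p_0h$. If this function is zero, a guard wins the tie. Otherwise Lemma B.1 applies.

The procedure terminates because there are finitely many bits. It gives the true oracle answer because every present candidate is possible. The learner's view and the choice of the next bit depend only on bits already exposed. Hence the unexposed bits remain independent and uniform throughout.

Each bit exposed during a query makes the selected child certain with probability $1/2$. The set of possible candidates only shrinks, so in that event the child is still best and the query ends. If $X$ is the total number of bits exposed during queries, we obtain

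$$\tfrac12\mathbb E[X]\le\mathbb E[\text{number of queries}]\le nJT/4.$$

The secret $z^t$ is fully exposed before prediction $t$ only if all its $nJ$ bits were exposed during queries. The expected number of such rounds is at most $\mathbb E[X]/(nJ)\le T/2$. In every other round, at least one bit of $z^t$ is still uniform. The map $z\mapsto E_t(g^*(z))$ is injective, so $\hat y_t\ne v_t^*$ with conditional probability at least $1/2$. This gives at least $T/4$ errors in expectation. ∎

## C Proof of Theorem 5.6

Set $n=8k$, $J=1$, $\kappa=1/(32n)$, $\sigma=\kappa/(2\lambda)$, and $\beta=1/(2\sqrt n)$. For a unit vector $a$, the spherical cap $\{a':\langle a,a'\rangle>\frac12\}$ has measure at most $e^{-n/8}\le1/T$ (Ball, 1997, Lemma 2.2). We can therefore greedily choose unit vectors $a_1,\dots,a_T\in\mathbb R^n$ with pairwise inner products at most $\frac12$.

Padding with zeros to dimension $d$, define

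$$E_t(u,h)=\big(\beta a_t,\ u/2,\ h/2\big),\qquad y(t,z)=\big(-\beta a_t/\lambda,\ -\sigma c(z),\ \sigma\big),$$

$$x_t=a_t,\qquad Ux=(-2\beta x,\ 0,\ 0).$$

Form $\mathcal A$, $\mathcal Y$, and $y_t$ as in the proof of Theorem 5.4. All encodings lie in $\mathbb B$, and $\|U\|_{\rm F}=1$. With $c=c(z^t)$, we have

$$\langle y_t,E_s(u,h)\rangle=-\frac{\beta^2}\lambda\langle a_t,a_s\rangle-\frac\sigma2\big(\langle c,u\rangle-h\big),\qquad\frac{\beta^2}\lambda=16\sigma.$$

By Lemma 5.2, a non-goal point of gadget $t$ exceeds $\langle y_t,v_t^*\rangle$ by at least $\sigma\delta/18=\sigma/288$. A point of another gadget exceeds it by at least $8\sigma-\frac\sigma2(\frac13+\frac18+\frac\delta{18})>\sigma$. Thus $v_t^*$ has zero target loss, and every other prediction has loss at least $\sigma/288$.

Moreover, $Ux_t+v_t^*-\lambda y_t=(0,0,-\lambda\sigma)$ is orthogonal to $\mathcal C-\mathcal C$. The instance is therefore realizable by Lemma 5.1. Since $kT\le nJT/4$, Lemma 5.3 yields a fixed choice of secrets with expected target loss at least

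$$\frac T4\cdot\frac\sigma{288}=\frac T{589824\,\lambda k}\ge\frac{2^{-20}T}{\lambda k}.\qquad∎$$
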